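# How Degree Normalization Sets the Depth Rate of GNN Generalization: A Phase Diagram from Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent generalization bounds for node classification depend on the Wasserstein distance between training and test embeddings. The decay of this distance with depth has been explained through the spectrum of the propagation matrix. The normalizations $\tilde{\mathbf D}^{-\alpha}\tilde{\mathbf A}\tilde{\mathbf D}^{\alpha-1}$, $0\le\alpha\le1$, all have the same spectrum, so we ask whether they shrink the distance equally fast. They do not. Over large connected graphs and bounded features, the worst-case expected distance at depth $\ell$ and label rate $r$ is of order

$$(r^3\ell)^{-\theta(\alpha)},\qquad \theta(\alpha)=\min\{\alpha/2,\ 1/6,\ 1-\alpha\}.$$

For Simple Graph Convolution, our upper and lower bounds match up to constants, except for a logarithm at the transitions $\alpha=1/3$ and $\alpha=5/6$. The same exponent holds for norm-bounded ReLU networks of any width whose weights are chosen after seeing the split. In particular, mean aggregation admits no graph-independent decay, while every normalization with $0<\alpha<1$ does.

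## 1 Introduction

Graph neural networks (GNNs) repeatedly average features over neighborhoods, and this averaging is expected to bring test nodes closer to training nodes. The manuscript *Generalization Bounds for GNNs in Transductive Node Classification: A View from Optimal Transport*, cited below as GBOT, gives this idea a quantitative form. It bounds the generalization gap by 1-Wasserstein distances between training and test embeddings. For Simple Graph Convolution (SGC), it then bounds these distances by a degree term plus a multiple of $\rho_\perp^\ell$, where $\rho_\perp$ is the nontrivial spectral radius. Park et al. (2026) extend this estimate to ReLU Graph Convolutional Networks (GCNs).

Both analyses use symmetric normalization. Mean aggregation, column-stochastic propagation, and the normalizations between them are also in use (Chen et al., 2020). These matrices are all similar to one another, so they share $\rho_\perp$ and every other eigenvalue. This raises a question that the spectrum cannot answer: *does the normalization change how much of the train–test distance is removed by depth?*

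We determine the worst-case exponent for every normalization in this family. The answer has two phase transitions, placed asymmetrically about the usual choice $\alpha=1/2$.

Table 1: Worst-case train–test Wasserstein distance for SGC, with $T=r^3\ell$.

| Normalization | Rate | Nodes responsible |
|---|---|---|
| $\alpha=0$ (column-stochastic) | no decay | hubs |
| $0<\alpha<1/3$ | $T^{-\alpha/2}$ | rare hubs with large embeddings |
| $1/3<\alpha<5/6$ | $T^{-1/6}$ | typical nodes of weakly attached communities |
| $5/6<\alpha<1$ | $T^{-(1-\alpha)}$ | low-degree connectors between dense communities |
| $\alpha=1$ (mean aggregation) | no decay | connectors |

Our upper bound needs no spectral gap and no bound on degree, width, or feature dimension. It is uniform over encoders, so it applies to trained networks. The lower bound already holds for SGC with fixed features.

The main difficulty is that, for $\alpha\ne1/2$, propagation need not be stable in the Frobenius norm. Its natural norm is $\ell^p$ with $p=1/(1-\alpha)$. We prove a smoothing estimate for nonlinear networks adapted to this norm, and an eigenvalue bound for arbitrary node subsets. Together they locate both transitions.

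## 2 Related Work

**Representation-based generalization bounds** Chuang et al. (2021) use optimal transport to bound the generalization gap for independent samples. GBOT and Park et al. (2026) develop transductive versions and are the closest earlier work. Their depth estimates apply to any two node sets, but the coefficient of $\rho_\perp^\ell$ can be of order $\sqrt N$, and $\rho_\perp$ can be arbitrarily close to one. They therefore give no decay that is uniform over graphs. Classical rates for empirical Wasserstein distances depend on the dimension of the support (Dudley, 1969; Weed & Bach, 2019), which is unrestricted here.

**Normalization and depth in GNNs** The Rademacher bound of Esser et al. (2021) involves powers of the maximum row sum of the propagation matrix. Martirosyan et al. (2026) remove this source of exponential growth for GCNs through a Fourier analysis. Jeong & Donnat (2022) study how normalization affects embedding geometry. Wu et al. (2023) compare variance reduction under mean and symmetric aggregation in a stochastic block model. We know of no earlier determination of a depth exponent as a function of the normalization.

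**Universal estimates for random walks** Lyons & Oveis Gharan (2018) prove that the $k$-th normalized Laplacian eigenvalue of a connected graph is at least $c(k-1)^3/N^3$. Our Proposition 5.2 adapts their method of disjoint balls in a spectral embedding to node subsets. Dense pieces joined by long paths are the classical extremal graphs in that setting, and our lower bounds build on them. We also use the $L^p$ theory of reversible Markov operators (Stein, 1961; Rota, 1962) and the fact that contractive activations do not increase Dirichlet energy (Cai & Wang, 2020).

## 3 Preliminaries

**Transductive learning** There are $N=m+u$ nodes with fixed labels $y_i\in\{1,\dots,K\}$. A uniformly random split $\pi$ selects $m\ge1$ training nodes and $u\ge1$ test nodes. We set

$$r:=mu/N^2\le 1/4 .$$

When $m\le u$, this is within a factor of two of the label rate $m/N$. A classifier $f$ has margin $\rho_f(z,y)=f_y(z)-\max_{y'\ne y}f_{y'}(z)$. We write $R_u$ for the fraction of test nodes with margin at most $0$, and $R_{m,\gamma}$ for the fraction of training nodes with margin at most $\gamma$.

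**Graph neural networks** Let $\mathcal G$ be a simple undirected graph with adjacency matrix $\mathbf A$ and $\kappa$ connected components. Put $\tilde{\mathbf A}=\mathbf A+\mathbf I$, $d_i=\sum_j\tilde{\mathbf A}_{ij}$, and $\tilde{\mathbf D}=\mathrm{diag}(d_i)$. Define

$$P:=\tilde{\mathbf D}^{-1}\tilde{\mathbf A},\qquad \hat{\mathbf A}_\alpha:=\tilde{\mathbf D}^{-\alpha}\tilde{\mathbf A}\tilde{\mathbf D}^{\alpha-1}=\tilde{\mathbf D}^{1-\alpha}P\,\tilde{\mathbf D}^{\alpha-1}.$$

GCN (Kipf & Welling, 2017) and SGC (Wu et al., 2019) are usually defined with $\alpha=1/2$.

**Wasserstein distance** Let $|\cdot|$ denote the Euclidean norm. For an embedding $\mathbf Z$ with rows $z_i$, let $\mathcal W(\mathbf Z;\pi)$ be the 1-Wasserstein distance between the empirical distributions of its training and test rows. Set $\xi_i=1/m$ on training nodes and $\xi_i=-1/u$ on test nodes. Kantorovich duality gives

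$$\mathcal W(\mathbf Z;\pi)=\sup_{\varphi\in\mathrm{Lip}_0}\sum_i\xi_i\varphi(z_i),$$

where $\mathrm{Lip}_0$ consists of the 1-Lipschitz functions vanishing at $0$. Exchangeability and $\sum_i\xi_i=0$ give

$$\mathbb E|\xi_i|=\frac2N,\qquad \mathbb E\,\xi\xi^\top=\frac{\mathbf I-\mathbf 1\mathbf 1^\top/N}{rN(N-1)}\preceq\frac{2}{rN^2}\mathbf I. \tag{1}$$

Throughout, $C$ denotes a constant depending only on $\alpha$, and $c>0$ an absolute constant. Their values may change between occurrences.

## 4 Wasserstein Rates across Normalizations

In this section, we bound the train–test distance for every normalization and give a matching lower bound. We then derive a generalization guarantee.

**Setup** An encoder of depth $\ell$ computes

$$\mathbf Z^{(0)}=\mathbf X,\qquad \mathbf Z^{(t+1)}=\psi_t\big(\hat{\mathbf A}_\alpha\mathbf Z^{(t)}\big),\qquad 0\le t<\ell .$$

The rows of $\mathbf X$ have norm at most one. Each $\psi_t$ is a 1-Lipschitz, positively homogeneous map between Euclidean spaces, applied row by row. An example is $\psi_t(x)=\mathrm{ReLU}(x\mathbf W^{(t)})$ with $\|\mathbf W^{(t)}\|_{\rm op}\le1$.

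Let $\Phi_{\alpha,\ell}$ be the set of all outputs $\mathbf Z^{(\ell)}$, over all widths, features, and maps. Let $\Phi^{\rm SGC}_{\alpha,\ell}$ be the subset of outputs $\hat{\mathbf A}_\alpha^\ell\mathbf X$. For other feature and weight norms, the distance bounds scale by $\max_i|x_i|\prod_t\|\mathbf W^{(t)}\|_{\rm op}$. Finally, define

$$\theta(\alpha):=\min\Big\{\frac\alpha2,\ \frac16,\ 1-\alpha\Big\},\qquad T:=\min\big\{r^3\ell,\ (rN/\kappa)^2\big\}.$$

On a connected graph with $\ell\le N^2$, we have $T=r^3\ell$.

### 4.1 Theoretical analysis

---

**Theorem 4.1** (Upper bound for every normalization). *Let $0<\alpha<1$. For every graph, depth, and split size with $T\ge2$,*

$$\mathbb E_\pi\sup_{\mathbf Z\in\Phi_{\alpha,\ell}}\mathcal W(\mathbf Z;\pi)\le C\,\Lambda\,T^{-\theta(\alpha)},$$

*where $\Lambda=1$ if $\alpha<5/6$ and $\alpha\ne1/3$, and $\Lambda=(\ln T)^{4/3}$ otherwise. For the supremum over $\Phi^{\rm SGC}_{\alpha,\ell}$, one may also take $\Lambda=1$ when $\alpha>5/6$.*

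---

The proof is in Appendix A.3. Since the supremum is inside the expectation, both the weights and the input features may depend on the split. The next theorem shows that the exponent cannot be improved, even without this freedom.

---

**Theorem 4.2** (Matching lower bound). *Let $0\le\alpha\le1$, $N\ge\ell^2$, and $T=r^3\ell\ge2$. There are a connected graph on $N$ nodes and fixed features $\mathbf X$, each row of which is zero or a standard basis vector, such that*

$$\mathbb E_\pi\,\mathcal W\big(\hat{\mathbf A}_\alpha^\ell\mathbf X;\pi\big)\ge c\,T^{-\theta(\alpha)}.$$

---

The proof is in Appendix A.4. At $\alpha\in\{0,1\}$ the lower bound is a constant. This is also the correct order, because $|z_i|\le(\hat{\mathbf A}_\alpha^\ell\mathbf 1)_i$ and these numbers have average one at both endpoints.

The two theorems have three consequences. First, the exponent is largest exactly for $1/3\le\alpha\le5/6$. Second, depth and labels trade off in the same way for every $0<\alpha<1$: halving $r$ requires eight times the depth. Third, at every large depth there is a graph on which mean aggregation leaves a constant distance, while each normalization in $(1/3,5/6)$ leaves $O(T^{-1/6})$ with the same features and the same spectrum.

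The upper bound also yields a guarantee for trained encoders.

---

**Corollary 4.3** (Generalization with trained encoders). *In the setting of Theorem 4.1, fix $M,\gamma>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, for all $\mathbf Z\in\Phi_{\alpha,\ell}$ and all classifiers whose margins $\rho_f(\cdot,y)$ are $M$-Lipschitz,*

$$R_u\le R_{m,\gamma}+\frac{CKM}{\gamma}\,\Lambda\,T^{-\theta(\alpha)}+\sqrt{\frac{2K}{rN}}+\sqrt{\frac{2\ln(1/\delta)}{rN}}.$$

---

The proof is in Appendix A.5. The concentration step in the class-wise bound of GBOT holds the encoder fixed. Here a single event covers all encoders, whatever algorithm produced them.

## 5 Analyzing the Normalization-Induced Transitions

We now explain where the three exponents come from, and describe the graphs that attain them.

### 5.1 Theoretical analysis

Fix $0<\alpha<1$ and put $p=1/(1-\alpha)$. For scalar or vector functions on the nodes, write $\|g\|_q^q=\sum_id_i|g_i|^q$, with inner product $\langle\cdot,\cdot\rangle$ when $q=2$. The operator $P$ contracts each of these norms and is self-adjoint. We use the two-step Dirichlet energy

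$$\mathcal E(g):=\|g\|_2^2-\|Pg\|_2^2=\frac12\sum_{i,j}d_i(P^2)_{ij}|g_i-g_j|^2=\sum_{i,j}\tilde{\mathbf A}_{ij}|g_i-(Pg)_j|^2. \tag{2}$$

The first ingredient is a rescaling, chosen before the split, under which every encoder is close to a function of small energy.

**Proposition 5.1** (Smoothing under a common envelope). *Let $\ell\ge2$. There is a positive vector $\zeta$, depending only on $\mathcal G,\alpha,\ell$, such that the following hold with $v_i=\zeta_i^{p/2}/\sqrt{d_i}$.*

1. *We have $\sum_i\zeta_i^p\le CN$ and $\mathcal E(v)\le CN/\ell$. Every $\mathbf Z\in\Phi_{\alpha,\ell}$ satisfies $|z_i|\le\zeta_i$.*
2. *For every $\mathbf Z\in\Phi_{\alpha,\ell}$, the function $G_i=v_iz_i/\zeta_i$ has approximations $H_0,H_1,\dots$ with*
$$\|H_j-G\|_2^2\le CN4^{-j},\qquad \mathcal E(H_j)\le C(j+1)^2N/\ell .$$
3. *If $\mathbf Z\in\Phi^{\rm SGC}_{\alpha,\ell}$, then $\mathcal E(G)\le CN/\ell$.*

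The second ingredient limits how many independent smooth functions a small node set can support. For a nonempty node set $U$, define the positive semidefinite matrix $\mathbf L_U$ by

$$w^\top\mathbf L_Uw=\min\big\{\mathcal E(h):\ \sqrt{d_i}\,h_i=w_i\text{ for all }i\in U\big\}.$$

**Proposition 5.2** (Spectrum seen from a subset). *The eigenvalues $\lambda_1\le\dots\le\lambda_{|U|}$ of $\mathbf L_U$ satisfy $\lambda_k\ge2^{-14}k^3/(|U|N^2)$ for $k\ge8\kappa$. Consequently, for all $t>0$,*

$$\mathrm{tr}\,(\mathbf I+t\mathbf L_U)^{-1}\le8\kappa+C\big(|U|N^2/t\big)^{1/3}.$$

The proofs are in Appendices A.1 and A.2. Together, the propositions bound the contribution of the nodes with $\zeta_i\approx a$, up to a logarithm, by

$$T^{-1/6}a^{1-p/6}\quad(T^{-1/p}\le a\le1),\qquad\quad T^{-1/6}a^{1-2p/3}\quad(1\le a\le T^{1/(2p)}).$$

Small embeddings dominate when $p>6$, and large embeddings dominate when $p<3/2$. These thresholds are $\alpha=5/6$ and $\alpha=1/3$.

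### 5.2 Extremal graphs

Let $(I_t)$ be the random walk with transition matrix $P$. The SGC embedding is

$$z_i=\mathbb E\big[(d_i/d_{I_\ell})^{1-\alpha}\,x_{I_\ell}\mid I_0=i\big]. \tag{3}$$

For small $\alpha$, a hub amplifies the features of its low-degree neighbors. If the split misses a small group of hubs, their large embeddings have to be transported far.

For large $\alpha$, a low-degree connector between two dense communities inherits a mixture of their features with little damping. Connectors between different pairs of communities receive different mixtures. They remain distinguishable for as long as the communities retain their features, although a walk leaves each connector much sooner.

### 5.3 Connections to prior oversmoothing work

Oversmoothing estimates describe convergence to the dominant eigenspace (Oono & Suzuki, 2020; Cai & Wang, 2020). They become informative at depths comparable to the inverse spectral gap. Theorem 4.1 applies before that point. For example, the graphs attaining the rate $T^{-1/6}$ keep the hub embeddings of different communities a constant distance apart. The train–test distance is small there because a random split samples each community almost proportionally.

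The ranking of normalizations also differs from the one suggested by row sums. Mean aggregation has the smallest possible maximum row sum in this family, which minimizes the corresponding factor in Esser et al. (2021). Its worst-case transport exponent is nevertheless zero.

## 6 Conclusion

We determined the worst-case depth exponent of the train–test Wasserstein distance for every degree normalization between column-stochastic propagation and mean aggregation. The exponent is the same for fixed linear encoders and trained ReLU encoders, and it cannot be read from the spectrum.

We do not know whether the logarithmic factor is needed at the two transitions, or for nonlinear encoders with $\alpha>5/6$. Our encoders have no biases inside the propagation layers. The results are worst-case statements with unoptimized constants, and the extremal graphs have degrees that grow with depth. They do not predict the best normalization on a particular benchmark.

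## A Proofs

### A.1 Proof of smoothing under a common envelope

We use two classical facts. For a reversible Markov matrix $P$ and $1<p<\infty$, with norms taken in the reversing measure,

$$\Big\|\sup_{t\ge0}|P^tg|\Big\|_p\le C_p\|g\|_p,\qquad \|(\mathbf I-P^2)P^{2t}g\|_p\le\frac{C_p}{t}\|g\|_p\quad(t\ge1). \tag{4}$$

The first is the maximal inequality of Stein (1961) and Rota (1962). The second is discrete analyticity of $P^2$ (Stein, 1961; see also Blunck, 2001). It extends to vector-valued $g$ by pairing with a standard Gaussian vector and taking $p$-th moments.

**Step 1: nonlinear propagation.** Put $g^t=\tilde{\mathbf D}^{-1/p}\mathbf Z^{(t)}$. Homogeneity gives $g^{t+1}=\psi_t(Pg^t)$. Let $\Psi_{t,t+s}$ be the composition of these maps from time $t$ to time $t+s$, where $s\ge1$. For any inputs $g,g'$, we claim

$$|\Psi_{t,t+s}g-\Psi_{t,t+s}g'|\le P^s|g-g'|\quad\text{pointwise}, \tag{5}$$

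$$\mathcal E(\Psi_{t,t+s}g)^{1/2}\le\mathcal E(g')^{1/2}+s^{-1/2}\|g-g'\|_2. \tag{6}$$

Equation (5) follows by induction. For (6), first note that no layer increases $\mathcal E$. The spectral theorem gives this for $P$, and the middle expression in (2) gives it for $\psi_t$.

The difference $\Delta^k$ of the two trajectories after $k$ layers satisfies

$$\|\Delta^{k+1}\|_2^2\le\|P\Delta^k\|_2^2=\|\Delta^k\|_2^2-\mathcal E(\Delta^k).$$

Hence $\mathcal E(\Delta^k)\le\|g-g'\|_2^2/s$ for some $k<s$. Apply the triangle inequality for $\mathcal E^{1/2}$ at that time, and use monotonicity along both trajectories. This proves (6).

**Step 2: the envelope.** Let $b_i=d_i^{-1/p}$. Then $\|b\|_p^p=N$, and $|g^t|\le P^tb$ by (5). Choose $\ell_0=4^J$ with $\ell/8<\ell_0\le\ell/2$, and define

$$b^*=\sup_{t\ge0}P^tb,\qquad \omega=\frac1{\ell_0}\sum_{s=0}^{\ell_0-1}P^sb^*,\qquad \zeta_i=d_i^{1/p}\omega_i .$$

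Thus $v=\omega^{p/2}$. For $s\le t$ we have $P^sb^*\ge P^tb$. Also, $\omega-P\omega=(b^*-P^{\ell_0}b^*)/\ell_0$. With (4), these give

$$P^tb\le\omega\quad(t\ge\ell_0),\qquad \|\omega\|_p^p\le CN,\qquad \|\omega-P^s\omega\|_p\le CN^{1/p}s/\ell . \tag{7}$$

Put $\eta=\omega^{p/2-1}$. For $x,y>0$,

$$xy\,(x^{p/2-1}-y^{p/2-1})^2\le(x^{p/2}-y^{p/2})^2\le\frac{p^2}{4(p-1)}(x-y)(x^{p-1}-y^{p-1}).$$

In the first inequality, the difference of the two sides is $(x-y)(x^{p-1}-y^{p-1})\ge0$. The second is the Stroock–Varopoulos inequality, obtained by applying Cauchy–Schwarz to $\int_y^xt^{p/2-1}dt$. Reversibility, Hölder's inequality, and (7) now yield

$$\Gamma_s:=\sum_{i,j}d_i(P^s)_{ij}(\eta_i-\eta_j)^2\omega_i\omega_j\le\sum_{i,j}d_i(P^s)_{ij}(v_i-v_j)^2\le C\langle\omega^{p-1},\omega-P^s\omega\rangle\le\frac{CNs}{\ell}. \tag{8}$$

Part 1 follows from (7) and the case $s=2$ of (8).

**Step 3: commuting the weight with the network.** For $t\ge\ell_0$, put $G^t=\eta g^t$. Then $|G^t|\le v$ and $G^\ell=G$.

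Fix a node $i$. By homogeneity, $G_i^{t+s}$ is the value at $i$ of $\Psi_{t,t+s}(\eta_ig^t)$, where $\eta_i$ is a single scalar. By (5) and Cauchy–Schwarz,

$$\big|G^{t+s}_i-(\Psi_{t,t+s}G^t)_i\big|^2\le\Big(\sum_j(P^s)_{ij}|\eta_i-\eta_j|\,|g^t_j|\Big)^2\le\omega_i\sum_j(P^s)_{ij}(\eta_i-\eta_j)^2\omega_j .$$

Here we used $P^s|g^t|\le P^{s+t}b\le\omega$ and $|g^t|\le\omega$. Summing with weights $d_i$ gives

$$\|G^{t+s}-\Psi_{t,t+s}G^t\|_2^2\le\Gamma_s\le CNs/\ell. \tag{9}$$

**Step 4: the approximations.** Set $t_j=\ell-4^{J-j}$ for $0\le j\le J$, and $t_{J+1}=\ell$. All these times are at least $\ell_0$. For $j\le J$, define

$$Y_j=\Psi_{t_j,t_{j+1}}G^{t_j},\qquad H_j=\Psi_{t_j,\ell}\,G^{t_j},$$

and let $H_j=G$ for $j>J$. Equation (9) gives $\|H_j-G\|_2^2\le CN4^{-j}$.

Applying (6) with $g'=0$ gives $\mathcal E(Y_0)\le CN/\ell$. For $1\le j\le J$, apply (6) with $g=G^{t_j}$ and $g'=Y_{j-1}$. Since $t_j-t_{j-1}\le4(t_{j+1}-t_j)$, equation (9) gives

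$$\mathcal E(Y_j)^{1/2}\le\mathcal E(Y_{j-1})^{1/2}+C\sqrt{N/\ell}.$$

Thus $\mathcal E(H_j)\le\mathcal E(Y_j)\le C(j+1)^2N/\ell$ for $j\le J$. Finally,

$$\mathcal E(G)^{1/2}\le\mathcal E(Y_J)^{1/2}+\|G-Y_J\|_2\le C(J+2)\sqrt{N/\ell}.$$

This covers $j>J$ and proves part 2.

**Step 5: linear encoders.** Let $g=P^\ell g^0$, so that $G=\eta g$. Insert the identity

$$|\eta_ig_i-\eta_jg_j|^2=(g_i-g_j)\cdot(\eta_i^2g_i-\eta_j^2g_j)+(\eta_i-\eta_j)^2\,g_i\cdot g_j$$

into (2). Since $|\eta^2g|\le\omega^{p-1}$, equations (4), (7), and (8) give

$$\mathcal E(G)\le\langle\eta^2g,(\mathbf I-P^2)g\rangle+\tfrac12\Gamma_2\le\|\omega\|_p^{p-1}\|(\mathbf I-P^2)P^\ell g^0\|_p+\tfrac12\Gamma_2\le CN/\ell .$$

This proves part 3. $\square$

### A.2 Proof of the subset eigenvalue bound

Let $n=|U|$ and $8\kappa\le k\le n$. Take orthonormal eigenvectors for $\lambda_1,\dots,\lambda_k$, and use their energy-minimizing extensions as the coordinates of a map $h$ from the nodes to $\mathbb R^k$. Then

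$$\sum_{i\in U}d_ih_ih_i^\top=\mathbf I_k,\qquad \mathcal E(h)\le k\lambda_k .$$

**Selecting disjoint balls.** Put $\epsilon^2=k/(2n)$. Scan $U$ in order of nonincreasing degree. Select $i$ if $h_i$ is at distance at least $\epsilon/\sqrt{d_i}$ from the span of the vectors already selected. If $q$ vectors are selected and their span is $E$, then

$$k-q=\sum_{i\in U}d_i\,\mathrm{dist}(h_i,E)^2<n\epsilon^2=k/2 .$$

So $q>k/2$. Around each selected $h_i$, take the open ball of radius $\epsilon/(2\sqrt{d_i})$. These balls are disjoint, because the radii are nondecreasing in the order of selection.

**Charging energy to the balls.** Form a bipartite graph on two copies of the node set, joining $i$ to $j'$ when $\tilde{\mathbf A}_{ij}=1$. It is simple and has $2N$ vertices. The vertex $i$ has degree $d_i$, and the edges $ii'$ ensure that there are $\kappa$ components. Place $i$ at $h_i$ and $j'$ at $(Ph)_j$. By (2), the squared edge lengths sum to $\mathcal E(h)$.

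At least $q/2$ balls contain at most $Q:=4N/q$ vertices. At most $\kappa<q/4$ balls contain a whole component. Hence at least $q/4$ balls contain at most $Q$ vertices and no whole component. Consider such a ball, centered at $h_i$.

- If $d_i\ge2Q$, at least $d_i/2$ neighbors of $i$ lie outside the ball. The edges to them have total squared length at least $\epsilon^2/8$.
- If $d_i<2Q$, a shortest path from $i$ to a vertex outside the ball has at most $Q$ edges. By Cauchy–Schwarz, their squared lengths sum to at least $\epsilon^2/(4d_iQ)\ge\epsilon^2/(8Q^2)$.

In both cases, the edges with an endpoint in the ball carry energy at least $\epsilon^2/(8Q^2)$. Each edge is counted at most twice, so

$$k\lambda_k\ge\frac q8\cdot\frac{\epsilon^2}{8Q^2}=\frac{q^3\epsilon^2}{2^{10}N^2}\ge\frac{k^4}{2^{14}nN^2}.$$

The trace bound follows from

$$\sum_k\frac1{1+t\lambda_k}\le8\kappa+\int_0^\infty\frac{dx}{1+2^{-14}tx^3/(nN^2)}.\qquad\square$$

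### A.3 Proof of the upper bound

We prove a slightly stronger statement. For every fixed node set $S$,

$$D(S):=\mathbb E\sup_{\mathbf Z\in\Phi_{\alpha,\ell}}\ \sup_{\varphi\in\mathrm{Lip}_0}\ \sum_{i\in S}\xi_i\varphi(z_i)\le C\Lambda T^{-\theta(\alpha)}. \tag{10}$$

Partition $S$ into the sets $U_a=\{i\in S:a\le\zeta_i<2a\}$, where $a$ ranges over integer powers of two. These sets do not depend on the split, and $D$ is subadditive over disjoint sets.

**Step 1: extreme scales.** By (1) and $|z_i|\le\zeta_i$, any set $U$ satisfies $D(U)\le\frac2N\sum_{i\in U}\zeta_i$. The union of the sets with $a^p<1/T$ therefore contributes at most

$$4T^{-1/p}=4T^{-(1-\alpha)}.$$

The union of those with $a^p>\sqrt T$ contributes at most

$$\frac2N\,T^{-(p-1)/(2p)}\sum_i\zeta_i^p\le CT^{-\alpha/2}.$$

**Step 2: chaining within one scale.** Fix a nonempty $U=U_a$ with $1/T\le a^p\le\sqrt T$. Put $\nu=\min\{a^p,1\}$ and $j_0=\lceil\log_4(1/\nu)\rceil$. Proposition 5.1 gives

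$$\sum_{i\in U}d_iv_i^2=\sum_{i\in U}\zeta_i^p\le CN\nu,\qquad |U|\le CN\nu a^{-p}. \tag{11}$$

Fix $\mathbf Z$ and $\varphi$. Let $\Pi$ be the projection onto the unit ball, and set $\varphi_s(x)=\varphi(s\Pi x)/s$ for $s>0$. This function is 1-Lipschitz and bounded by one. Moreover, $|\varphi_s-\varphi_{s'}|\le2|s-s'|/s$.

The map $(x,t)\mapsto t\varphi_s(x/t)$ is 1-Lipschitz in $x$ and 2-Lipschitz in $t>0$. For the second claim, it is linear in $t$ for $t\le|x|$, and its slope is at most $1+|x|/t$ in absolute value for $t\ge|x|$. By (2), every vector function $H$ therefore satisfies

$$\mathcal E\big(v\varphi_s(H/v)\big)^{1/2}\le\mathcal E(H)^{1/2}+2\,\mathcal E(v)^{1/2}. \tag{12}$$

For $s\in[a,2a)$ and $j\ge0$, let $[s]_j$ be $s$ rounded down to a multiple of $a2^{-j}$. Define functions on all nodes by

$$F_{j,s}=v\,\varphi_{[s]_j}(H_{j+j_0}/v),\qquad F_{-1,s}=0,\qquad h_{j,s}=F_{j,s}-F_{j-1,s}.$$

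The function $h_{j,s}$ depends on $s$ only through $[s]_j$. We have $|G_i/v_i|=|z_i|/\zeta_i\le1$ and $\zeta_i/v_i=\zeta_i^{1-p/2}\sqrt{d_i}$. Telescoping thus gives

$$\varphi(z_i)=\zeta_i^{1-p/2}\sqrt{d_i}\,\sum_{j\ge0}h_{j,\zeta_i}(i),\qquad i\in U. \tag{13}$$

Pointwise, $|h_{0,s}|\le v$, and for $j\ge1$,

$$|h_{j,s}|\le|H_{j+j_0}-H_{j+j_0-1}|+2^{1-j}v.$$

By Proposition 5.1, (11), and (12), each $h=h_{j,s}$ satisfies

$$\sum_{i\in U}d_ih_i^2\le A_j:=CN\nu4^{-j},\qquad \mathcal E(h)\le B_j:=C(j+j_0+1)^2N/\ell. \tag{14}$$

**Step 3: averaging over the split.** Put $\mathbf Q_j=(\mathbf I+(A_j/B_j)\mathbf L_U)^{-1}$. By (14), the vector $w=(\sqrt{d_i}h_i)_{i\in U}$ satisfies $w^\top\mathbf Q_j^{-1}w\le2A_j$.

Partition $U$ into at most $2^j$ blocks according to $[\zeta_i]_j$. For a block $I$, let $x^I_i=\xi_i\zeta_i^{1-p/2}\mathbf 1_{i\in I}$. By Cauchy–Schwarz, the contribution of this block at level $j$ of (13) is at most

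$$\big(2A_j\,(x^I)^\top\mathbf Q_j\,x^I\big)^{1/2}.$$

This bound no longer depends on $\mathbf Z$ or $\varphi$. By (1),

$$\mathbb E\,(x^I)^\top\mathbf Q_j\,x^I\le\frac{Ca^{2-p}}{rN^2}\sum_{i\in I}(\mathbf Q_j)_{ii}.$$

Jensen's inequality and Cauchy–Schwarz over the blocks give

$$D(U)\le Ca^{1-p/2}\sqrt\nu\,\sum_{j\ge0}2^{-j/2}\Big(\frac{\mathrm{tr}\,\mathbf Q_j}{rN}\Big)^{1/2}.$$

Proposition 5.2, (11), and the definition of $T$ show that

$$\Big(\frac{\mathrm{tr}\,\mathbf Q_j}{rN}\Big)^{1/2}\le CT^{-1/4}+C\,2^{j/3}(j+j_0+1)^{1/3}(Ta^p)^{-1/6}.$$

The second term absorbs the first because $a^p\le\sqrt T$. The series over $j$ converges, and we obtain

$$D(U_a)\le CT^{-1/6}\begin{cases}a^{1-p/6}\,\big(\ln(2/a)\big)^{1/3},&T^{-1/p}\le a\le1,\\[2pt] a^{1-2p/3},&1<a\le T^{1/(2p)}.\end{cases} \tag{15}$$

For SGC, part 3 of Proposition 5.1 lets us take $H_j=G$ and $B_j=CN/\ell$. The logarithm in (15) then disappears.

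**Step 4: summing the scales.** Up to constants, summing (15) over powers of two gives the following.

| Range | Condition | Sum |
|---|---|---|
| $a\le1$ | $p<6$ | $T^{-1/6}$ |
| $a\le1$ | $p=6$ | $T^{-1/6}(\ln T)^{4/3}$ |
| $a\le1$ | $p>6$ | $T^{-(1-\alpha)}(\ln T)^{1/3}$, with no logarithm for SGC |
| $a>1$ | $p>3/2$ | $T^{-1/6}$ |
| $a>1$ | $p=3/2$ | $T^{-1/6}\ln T$ |
| $a>1$ | $p<3/2$ | $T^{-\alpha/2}$ |

With Step 1, this proves (10). Taking $S$ to be all nodes proves Theorem 4.1. $\square$

### A.4 Proof of the lower bound

**Lemma A.1** (Separated groups). *Suppose there are $J\ge2$ disjoint groups of $n\ge1/r$ nodes each. Suppose a fixed embedding is constant on each group, and the $J$ values are pairwise at least $\Delta$ apart. Then*

$$\mathbb E\,\mathcal W(\mathbf Z;\pi)\ge c\,\Delta\,\frac{Jn}{N}\,(rn)^{-1/2}.$$

*Proof.* Let group $S_j$ have value $o_j$, and put $\varphi_j(z)=(\Delta/2-|z-o_j|)_+$. These functions are nonzero on disjoint balls, so every signed sum of them is 1-Lipschitz. Hence $\mathcal W\ge\sum_j|\sum_i\xi_i\varphi_j(z_i)|$.

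Let $\bar\varphi_j$ be the average of $\varphi_j(z_i)$ over $i\notin S_j$. Given the split on $S_j$, the $j$-th inner sum has mean $(\Delta/2-\bar\varphi_j)\sum_{i\in S_j}\xi_i$. Only nodes outside all groups contribute to the averages, so $\sum_j\bar\varphi_j\le\Delta/2$. By Jensen's inequality,

$$\mathbb E\,\mathcal W\ge\frac{(J-1)\Delta}{2}\cdot\frac{\mathbb E|Y-\mathbb EY|}{rN},$$

where $Y$ is the number of training nodes in one group. Its variance is

$$\sigma^2=rn\,\frac{N-n}{N-1}\ge\frac{rn}2\ge\frac12.$$

A hypergeometric variable is distributed as a sum of independent Bernoulli variables (Vatutin & Mikhailov, 1982). Its fourth central moment is therefore at most $\sigma^2+3\sigma^4\le5\sigma^4$. Hölder's inequality gives $\mathbb E|Y-\mathbb EY|\ge\sigma/\sqrt5$. $\square$

We also need two estimates for the random walk. Write $\mathrm{vol}(S)=\sum_{i\in S}d_i$. Start the walk uniformly on a set $S$ of nodes of equal degree, and let $h$ be a real function equal to one on $S$. For $t\le\ell$ and any node set $S'$,

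$$\Pr(I_t\in S')\le\frac{\mathrm{vol}(S')}{\mathrm{vol}(S)},\qquad \Pr\big(h(I_t)=0\big)\le\frac{2\ell}{\mathrm{vol}(S)}\sum_{\{i,j\}\text{ edge}}(h_i-h_j)^2. \tag{16}$$

The first estimate follows from stationarity of the degree measure. For the second, use $1-\lambda^t\le t(1-\lambda)$ on $[-1,1]$, as in Ball (1992). This gives

$$\sum_{i,j}d_i(P^t)_{ij}(h_i-h_j)^2=2\langle h,(\mathbf I-P^t)h\rangle\le2t\langle h,(\mathbf I-P)h\rangle,$$

and the last inner product is the edge sum in (16).

In both constructions below, the nodes within a group are exchanged by automorphisms that preserve the features. Their embeddings are therefore equal, and (3) may be evaluated from a uniform start in the group. Note also that $T\ge2$ implies $\ell\ge128$.

**Hub graphs.** Choose integers $n$ and $k\le\ell$ such that $n$ divides $k$, $n\ge8/r\ge32$, and $nk^2\ge512\ell$.

A community has $n$ hubs and $k$ followers. Every hub is adjacent to every follower, and the followers are partitioned into cliques of size $n$. Take $J=\lfloor N/(3k)\rfloor$ communities. Join one follower of each to a common root by a path of $k$ edges, and attach all unused nodes to the root. Followers in community $j$ have feature $e_j$, and all other features are zero.

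Start the walk at the hubs of community $j$, whose volume is at least $nk$. Let $h$ equal one on that community, decrease linearly to zero along its path, and vanish elsewhere. Its edge sum is $1/k$. By (16), at each time $t\le\ell$,

$$\Pr\big(h(I_t)=0\big)\le\frac{2\ell}{nk^2}\le\frac1{256},\qquad \Pr(I_t\text{ is interior to the path})\le\frac3n\le\frac3{32}.$$

So the walk is in community $j$ at time $\ell-1$ with probability at least $0.9$. From any node there, its next position is a follower of that community with probability at least $1/3$.

Hubs have $d_i=k+1$, and followers have $d_i\in\{2n,2n+1\}$. Put $\chi=((k+1)/(2n))^{1-\alpha}$. By (3), coordinate $j$ of the embedding is at least $\chi/4$ at the hubs of community $j$. It is at most $\chi/256$ at all other hubs. Lemma A.1, applied to the hub groups, gives

$$\mathbb E\,\mathcal W\ge c\,(k/n)^{1-\alpha}\,\frac nk\,(rn)^{-1/2}=c\,(n/k)^\alpha(rn)^{-1/2}.$$

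Both of the following choices meet the conditions on $n$ and $k$:

- $n=k=\lceil8\ell^{1/3}\rceil$ gives $\mathbb E\,\mathcal W\ge cT^{-1/6}$.
- $n=\lceil8/r\rceil$ and $k=n\lceil\sqrt T\rceil$ give $\mathbb E\,\mathcal W\ge cT^{-\alpha/2}$.

**Connector graphs.** It remains to obtain $cT^{-(1-\alpha)}$. The first hub graph does this when $T\le12000$, so assume $T>12000$. Set

$$n=\lceil8/r\rceil,\qquad s=2\lceil T\rceil,\qquad k=sn,\qquad R=\lfloor N/(3k)\rfloor .$$

Then $n^3\le\ell/16$ and $n^3s\ge1024\ell$. Also $s\le\ell/16$ and $k\le9\ell/4$, so $N\ge\ell^2$ gives $R>s$.

Take a connected simple $s$-regular graph on $R$ vertices, for example a circulant graph. Replace each vertex by a community, which is a clique on $k$ ordinary nodes and one gate. Replace each edge by a connector, which is a clique on a group of $n$ nodes and one port. Join the port to the two corresponding gates by paths of $n$ edges.

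This uses at most $3Rk$ nodes. Arrange any unused nodes in a path attached to one gate. Ordinary nodes in community $j$ have feature $e_j$, and all other features are zero. The $J=Rs/2$ connector groups satisfy $Jn/N\ge1/12$.

We follow a walk from a connector group in three stages.

1. *Reaching a gate.* Let $\tau$ be the hitting time of the connector's two gates. Consider the network formed by the connector and its two paths, with the gates identified. Its volume is at most $n^2+8n$, and the effective resistance from the start to the gate is at most $1+n/2$. Commute time equals volume times effective resistance (Chandra et al., 1989), so $\mathbb E\tau\le n^3$. Thus $\Pr(\tau<\ell)\ge15/16$. By symmetry, each gate receives half of this probability.

2. *Entering the community.* From the gate, the next position is a uniformly distributed ordinary node with probability at least $k/(k+s+2)\ge15/16$.

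3. *Being there at time $\ell$.* Let $h$ equal one on the community and decrease at slope $1/n$ along each attached path until it reaches zero or the path ends. Let it vanish elsewhere. There are at most $s+1$ such paths, so the edge sum is at most $2s/n$. The ordinary nodes have volume at least $k^2$, and the other nodes with $h>0$ have volume at most $8k$. By (16), at any fixed time up to $\ell$ after entry, the walk is at an ordinary node of this community with probability at least $1-4\ell/(n^3s)-8/k\ge15/16$.

By the strong Markov property, $I_\ell$ is an ordinary node of each adjacent community with probability at least $\frac12(15/16)^3>0.4$. Every other community therefore receives probability at most $0.2$.

Distinct connectors join distinct pairs of communities. By (3), their embeddings are separated by at least

$$\Delta=0.2\Big(\frac{n+1}{k+1}\Big)^{1-\alpha}\ge cT^{-(1-\alpha)}.$$

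Since $rn\le9$, Lemma A.1 gives $\mathbb E\,\mathcal W\ge cT^{-(1-\alpha)}$. Choosing the construction with the largest of the three bounds proves Theorem 4.2. $\square$

### A.5 Proof of the generalization bound

Let $L_\gamma(t)=\min\{1,(1-t/\gamma)_+\}$, and define

$$\Omega(\pi)=\sup_{\mathbf Z,f}\ \sum_i(-\xi_i)\,L_\gamma\big(\rho_f(z_i,y_i)\big).$$

Then $R_u-R_{m,\gamma}\le\Omega(\pi)$ for every admissible pair $(\mathbf Z,f)$. For each class $y$, the function

$$z\mapsto\frac\gamma M\Big[L_\gamma\big(\rho_f(0,y)\big)-L_\gamma\big(\rho_f(z,y)\big)\Big]$$

belongs to $\mathrm{Lip}_0$. Apply (10) to each class $S_y$, and use (1) for the constant terms. This gives

$$\mathbb E\,\Omega\le\frac{CKM}\gamma\Lambda T^{-\theta(\alpha)}+\sum_y\mathbb E\Big|\sum_{i\in S_y}\xi_i\Big|\le\frac{CKM}\gamma\Lambda T^{-\theta(\alpha)}+\sqrt{\frac{2K}{rN}}.$$

Exchanging one training node with one test node changes $\Omega$ by at most $\beta=1/m+1/u=1/(rN)$. For any function of the split with this property, El-Yaniv & Pechyony (2009) prove

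$$\Pr(\Omega-\mathbb E\,\Omega\ge\epsilon)\le\exp\left(-\frac{2\epsilon^2(N-\frac12)}{mu\beta^2}\Big(1-\frac1{2\max\{m,u\}}\Big)\right).$$

The right side is at most $\exp(-\epsilon^2/(2\beta))$. Taking $\epsilon=\sqrt{2\beta\ln(1/\delta)}$ proves Corollary 4.3. $\square$
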